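# TESTING FOURIER SPARSITY WITH $O(s\log\log s)$ QUERIES, AND A TIGHT BOUND AT SMALL DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Boolean function is $s$-Fourier sparse if it has at most $s$ nonzero Fourier coefficients. Ghosh, Maitra and Roy (ICLR 2026) showed that $\widetilde O(s^4+s^2/\epsilon)$ queries distinguish such functions from those at Hamming distance $\epsilon$ from all of them.

We give a non-adaptive tester that makes $O(s\log\log s)$ queries for every $\epsilon\ge\mathrm{polylog}(s)/s$. We also show that some such restriction on $\epsilon$ is necessary: for $\epsilon\le 1/(3s)$ the query complexity is $\Theta(s\log s+1/\epsilon)$, and the lower bound holds for adaptive testers with two-sided error. The upper bound rests on a counting lemma for Boolean functions whose spectra differ mainly on a set of low additive energy. The lower bound hides a single coincidence between the spectra of an addressing function and of an affine subspace.

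## 1 INTRODUCTION

Every function $f:\mathbb F_2^n\to\{-1,+1\}$ has a Fourier expansion

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)\chi_\alpha(x),\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$

Its sparsity $\mathrm{sp}(f)$ is the number of nonzero terms, and $f$ is *$s$-sparse* if $\mathrm{sp}(f)\le s$. Sparse functions can be learned efficiently from queries (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993), but the cost of learning grows with $n$. Testing for sparsity has a cost that does not.

> **Problem Statement:** Given $s$, $\epsilon$ and query access to $f:\mathbb F_2^n\to\{-1,+1\}$, accept if $f$ is $s$-sparse, and reject if $f$ is $\epsilon$-far, meaning that $\Pr_x[f(x)\ne g(x)]\ge\epsilon$ for every $s$-sparse Boolean $g$. The answer must be correct with probability at least $2/3$.

**Related Work.** Gopalan et al. (2011) introduced the problem. They gave a tester with $O(s^{14}\log s+s^6\log s/\epsilon^2)$ queries and a lower bound of $\Omega(\sqrt s)$. The closest earlier work is that of Ghosh, Maitra & Roy (2026), whose non-adaptive tester makes $\widetilde O(s^4+s^2/\epsilon)$ queries. They also state a lower bound of $\Omega(s)$ for $\epsilon=1/4$; see Remark 4.5.

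For Euclidean distance to real-valued sparse functions, $\widetilde O(s)$ queries suffice at constant accuracy (Yaroslavtsev & Zhou, 2020; Ghosh & Roy, 2025). That problem is different, because the nearby sparse function need not be Boolean. Haviv & Regev (2015) bounded the number of sparse Boolean functions in a Hamming ball. Combining this with restriction to a random subspace, they tested whether a function *promised* to be $s$-sparse is Boolean with $O(s\log^2s)$ queries. We build on both of their ideas.

**Our Contributions.** We prove the following two theorems, in which $C$ is a sufficiently large absolute constant.

**Theorem 1.1 (Upper bound).** *For all $n$ and $s\ge4$, there are non-adaptive testers for $s$-sparsity that make*

1. *$O(s\log\log s)$ queries, for every $\epsilon\ge(\log s)^C/s$;*
2. *$O(s\log s+1/\epsilon)$ queries, for every $\epsilon>0$.*

**Theorem 1.2 (Lower bound).** *Let $s$ be sufficiently large, $0<\epsilon\le1/(3s)$ and $n\ge C\log(1/\epsilon)$. Every tester for $s$-sparsity, even an adaptive one with two-sided error, makes $\Omega(s\log s+1/\epsilon)$ queries.*

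The main results are part 1 of Theorem 1.1 and Theorem 1.2. Part 2 is a simple by-product, included to show that the lower bound is tight. Together the theorems locate a threshold: as $\epsilon$ grows from $1/(3s)$ to $\mathrm{polylog}(s)/s$, the complexity falls from $\Theta(s\log s)$ to $O(s\log\log s)$.

We do not know whether the factor $\log\log s$ is necessary, and we prove no new lower bound for constant $\epsilon$. Our bounds count queries only; the tester of part 1 uses exhaustive search.

## 2 PRELIMINARIES

We use the following notation and standard facts.

- Logarithms are to base 2, and Boolean means $\{-1,+1\}$-valued. We write $\langle f,g\rangle=\mathbb E_x f(x)g(x)$, $\|f\|^2=\langle f,f\rangle$ and $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. For Boolean functions, $\|f-g\|^2=4\,\mathrm{dist}(f,g)$.
- For a linear map $A:\mathbb F_2^d\to\mathbb F_2^n$, put $\pi=A^{\mathsf T}$ and $f_v(y)=f(v+Ay)$. Then
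$$\widehat{f_v}(b)=\sum_{\alpha:\,\pi\alpha=b}\widehat f(\alpha)\chi_\alpha(v).\tag{1}$$
If $A$ is uniformly random and $\alpha\ne0$, then $\pi\alpha$ is uniform in $\mathbb F_2^d$.
- For $T\subseteq\mathbb F_2^k$, let $r_j^T(b)$ be the number of $j$-tuples in $T^j$ with sum $b$. The *additive energy* of $T$ is $\mathrm{En}(T)=r_4^T(0)$. By Cauchy–Schwarz, $r_4^T(b)\le\mathrm{En}(T)$ for all $b$.
- *Uncertainty principle.* A nonzero $t$-sparse real function is nonzero on at least a $1/t$ fraction of its inputs (see Haviv & Regev, 2015, Proposition 2.1).
- *Edge-isoperimetric inequality.* A set $B\subseteq\mathbb F_2^k$ contains at most $|B|\log|B|$ ordered pairs that differ in exactly one coordinate (Harper, 1964).
- *Schur product theorem.* If $0\preceq X\preceq X'$ and $0\preceq Y\preceq Y'$, then the entrywise products satisfy $0\preceq X\circ Y\preceq X'\circ Y'$.

We need a sparse Walsh–Hadamard transform of the usual hash-and-subtract kind (Hassanieh et al., 2012; Scheibler et al., 2015; Amrollahi et al., 2019). Appendix A proves the form we use.

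**Lemma 2.1.** *For $1\le t\le2^k$ there is a non-adaptive algorithm $\mathsf{Recover}_t$ that makes $O(t\log(2^{k+1}/t))$ queries to $g:\mathbb F_2^k\to\mathbb R$. If $g$ is $t$-sparse, it outputs $g$ with probability at least $0.99$.*

**Definition 2.2.** A family of Boolean functions is *$(u,m)$-thin* if, for every $\delta\ge0$, each subfamily of diameter at most $\delta$ in $\mathrm{dist}$ has at most $2^{u+\delta m}$ members.

**Lemma 2.3.** *Let $\mathcal C$ be a $(u,m)$-thin family on $\mathbb F_2^k$, let $g$ be any Boolean function on $\mathbb F_2^k$, and let $q,\eta\ge0$. Draw at least $4m+q$ independent uniform points. The expected number of members of $\mathcal C$ that are at distance at least $\eta$ from $g$ and agree with $g$ on all these points is at most $(k+2)2^{u-q\eta}$.*

*Proof.* For $0\le j\le k$, at most $2^{u+2^{1-j}m}$ members have distance $\Delta\in(2^{-j-1},2^{-j}]$ from $g$. If also $\Delta\ge\eta$, such a member agrees on all the points with probability at most $2^{-(4m+q)\Delta}\le2^{-2^{1-j}m-q\eta}$. Sum over $j$. The function $g$ itself is counted only when $\eta=0$. □

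## 3 IMPROVED UPPER BOUND

### 3.1 PROOF OUTLINE OF THEOREM 1.1

Restriction to a random subspace of dimension $d=O(\log s)$ preserves all four-term additive relations among the frequencies of a sparse function. These relations, together with the coefficients, decide whether the function is Boolean. Recovering the restriction by Lemma 2.1 costs about $s$ queries for each dimension beyond $\log s$, which is $s\log s$ in total.

We pay this price for only $O(\log\log s)$ dimensions. In each further dimension, almost all coefficients merely change sign, and we split the frequencies in two. If a frequency lies in many additive quadruples, its sign can be predicted from a short advice string. The other frequencies form a set of low energy. On that set, Booleanity leaves so few possibilities that $O(s/\log^2s)$ samples suffice. Trying all advice strings gives a list of $2^{\mathrm{polylog}(s)}$ candidates for the restriction.

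We then check whether the restrictions of $f$ to random parallel cosets arise from some candidate by sign changes that respect its quadruples. If they do, we make the sign changes depend linearly on the coset. This produces a sparse Boolean function on $\mathbb F_2^n$ close to $f$.

### 3.2 PROOF OF THEOREM 1.1

Let $h$ be a Boolean function with Fourier support $T$. For $\sigma:T\to\{\pm1\}$, define

$$h^\sigma=\sum_{b\in T}\sigma(b)\widehat h(b)\chi_b,\qquad \mathrm{wt}(\sigma)=\sum_{b:\,\sigma(b)=-1}\widehat h(b)^2 .$$

Then $\|h^\sigma\|=1$, $\|h^\sigma-h^\tau\|^2=4\,\mathrm{wt}(\sigma\tau)$, and $\mathrm{wt}(\sigma\tau)\le\mathrm{wt}(\sigma)+\mathrm{wt}(\tau)$.

Let $G(h)$ be the group of Freiman homomorphisms from $T$ to $\{\pm1\}$. These are the $\sigma$ such that $\sigma(b_1)\sigma(b_2)\sigma(b_3)\sigma(b_4)=1$ whenever $b_1+b_2+b_3+b_4=0$. Put $\mathrm{Orb}(h)=\{h^\sigma:\sigma\in G(h)\}$.

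Every member of $\mathrm{Orb}(h)$ is Boolean. Indeed, $\sigma(b)\sigma(b')$ depends only on $b+b'$, and equals $1$ when $b=b'$. So $(h^\sigma)^2$ has the same Fourier coefficients as $h^2=1$.

We state three lemmas and prove them in Sections 3.3–3.6. The absolute constant $C_0\ge1$ comes from Lemma 3.6.

**Lemma 3.1 (Candidates).** *Let $s$ be sufficiently large, let $d=\lceil\log(10^6s^5)\rceil$, and let $A:\mathbb F_2^d\to\mathbb F_2^n$ be a uniformly random linear map. There is a non-adaptive algorithm $\mathsf{ListCandidates}$ that makes $O(s\log\log s)$ queries and outputs at most $2^\Lambda$ $s$-sparse Boolean functions on $\mathbb F_2^d$. Here $\Lambda=(\log s)^{O(1)}$ is an integer depending only on $s$. If $f$ is $s$-sparse, the list contains $f_0$ with probability at least $0.95$.*

**Lemma 3.2 (Orbits are thin).** *Let $h$ be an $s$-sparse Boolean function on $\mathbb F_2^d$, with $s\le2^d$. For every $R\ge C_0$, the family $\mathrm{Orb}(h)$ is $(u(R),\,C_0d^2s/R)$-thin, where*
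$$u(R)=2R^{12}\log(2s)+C_0d^2.$$

**Lemma 3.3 (Lifting).** *Let $0<\delta<1$ and $2^d\ge10^6s\delta^{-4}$. Put*
$$\delta^*=\begin{cases}28\delta&\text{if }36\delta s<1,\\ 28\delta+144\,\delta\,u(72C_0d^2\delta s)&\text{otherwise.}\end{cases}$$
*Suppose that $f$ has distance more than $\delta^*$ from every $s$-sparse Boolean function. Then, with probability at least $0.99$ over a uniformly random $A$, every $s$-sparse Boolean $h$ on $\mathbb F_2^d$ satisfies*
$$\Pr_v[\mathrm{dist}(f_v,\mathrm{Orb}(h))>\delta]\ge1/3 .$$

*Proof of Theorem 1.1, part 1.* We may assume that $s$ is large, since part 2 covers bounded $s$.

> **Algorithm 1: SparsityTester**
>
> **Parameters:** $d$ and $\Lambda$ as in Lemma 3.1, and $J=2\Lambda+14$.
>
> 1. Draw $A$ uniformly and run $\mathsf{ListCandidates}$.
> 2. For $j=1,\dots,J$, draw a uniform $v_j\in\mathbb F_2^n$, and query $f_{v_j}$ at $\lceil5s/J\rceil$ independent uniform points.
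> 3. Say that $h$ *passes round $j$* if some member of $\mathrm{Orb}(h)$ agrees with all answers of that round. Accept if and only if some listed $h$ passes every round.

No query depends on an earlier answer. Step 2 makes $O(s)$ queries, so the total is $O(s\log\log s)$.

**Lemma 3.4 (Completeness).** *If $f$ is $s$-sparse, Algorithm 1 accepts with probability at least $0.94$.*

*Proof.* Let $S$ be the Fourier support of $f$. Except with probability $s^42^{-d}\le0.01$, no nonzero sum of four elements of $S$, with repetition allowed, lies in $\ker\pi$. In that case $\pi$ is injective on $S$, and the map $\pi\alpha\mapsto\chi_\alpha(v)$ belongs to $G(f_0)$ for every $v$. By (1), $f_v\in\mathrm{Orb}(f_0)$ for every $v$. So $f_0$ passes every round, and it is listed with probability at least $0.95$. □

**Lemma 3.5 (Soundness).** *If $f$ is $\epsilon$-far and $\epsilon\ge(\log s)^C/s$, Algorithm 1 accepts with probability at most $0.02$.*

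*Proof.* Put $R_1=C_0d^2J$ and $\delta=(u(R_1)+d+10)J/s$. Then $1\le\delta s\le(\log s)^{O(1)}$. Hence $2^d\ge10^6s\delta^{-4}$ and $\delta^*\le(\log s)^{O(1)}/s$, which is less than $\epsilon$ when $C$ is large enough.

Fix an $A$ satisfying the conclusion of Lemma 3.3, fix the list, and let $h$ be listed. By Lemma 3.2, $\mathrm{Orb}(h)$ is $(u(R_1),s/J)$-thin. If $\mathrm{dist}(f_{v_j},\mathrm{Orb}(h))>\delta$, then Lemma 2.3 with $q=s/J$ and $\eta=\delta$ shows that $h$ passes round $j$ with probability at most $(d+2)2^{-d-10}<0.01$.

So $h$ passes each round independently with probability at most $2/3+0.01<2^{-1/2}$. The acceptance probability is at most $0.01+2^{\Lambda-J/2}<0.02$. □

This proves part 1. □

*Proof of Theorem 1.1, part 2.* Put $\delta=\min\{\epsilon,1/s\}/40$ and $d=\lceil\log(10^6s\delta^{-4})\rceil$. Draw $A$, and run $\mathsf{Recover}_s$ on $f_0$. Reject unless its output $h$ is Boolean and $s$-sparse. Then repeat the following twelve times. Draw $v$, run $\mathsf{Recover}_s$ on $f_v$, and reject unless the output lies in $\mathrm{Orb}(h)$ and agrees with $f_v$ at $\lceil5/\delta\rceil$ fresh uniform points. Accept if no step rejects.

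As in Lemma 3.4, a sparse $f$ is rejected with probability at most $0.14$. Since $\delta^*=28\delta<\epsilon$, Lemma 3.3 shows that an $\epsilon$-far $f$ is accepted with probability at most $0.01+(2/3+e^{-5})^{12}<1/3$. The queries are non-adaptive, and their number is $O(sd+1/\delta)$. This is $O(s\log s+1/\epsilon)$, because $s\log(1/\epsilon)\le s\log s+1/\epsilon$. □

### 3.3 A COUNTING LEMMA FOR SPECTRA OF LOW ENERGY

Lemmas 3.1 and 3.2 both rest on the following statement. Its point is the gain of a factor $R$ over the sparsity.

**Lemma 3.6.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $s\le2^k$ and $R\ge C_0$. Let $T\subseteq\mathbb F_2^k$ satisfy $|T|\le s$ and $\mathrm{En}(T)\le s^3/R^{12}$. Let $\mathcal C$ be a family of Boolean functions on $\mathbb F_2^k$, any two of which differ in at most $s/R^5$ Fourier coefficients outside $T$. Then $\mathcal C$ is $(C_0k^2,\,C_0k^2s/R)$-thin.*

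The proof compresses the difference of two members. Outside $T$ we sample characters, following Bruck & Smolensky (1992) and Haviv & Regev (2015). Inside $T$ we sample points, so few that the resulting estimate is mostly noise. Applying a suitable polynomial then moves most of that noise out of $T$.

*Proof.* Put $N=2^k$. In this proof $|\cdot|_2$ is the unnormalized Euclidean norm on $\mathbb R^N$, and implicit constants do not depend on $C_0$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\chi_b:b\in T\}$. Its matrix is $\Pi(x,x')=N^{-1}\sum_{b\in T}\chi_b(x+x')$.

Take a subfamily of diameter at most $\delta\in(0,1]$, fix a member $g_0$, and put $a=\delta N$. For any member $g$, the function $e=(g-g_0)/2$ takes values in $\{0,\pm1\}$ and satisfies $|e|_2^2\le a$. We show that $e$ can be reconstructed, with at most $a/4$ wrong values, from one of
$$2^{O(k+k^2\delta s/R)}\tag{2}$$
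descriptions. Grouping by description then splits the subfamily into that many parts of diameter at most $\delta/2$. After $k+1$ such halvings all parts are singletons. The exponents sum to $O(k^2+k^2\delta s/R)$, which proves the lemma.

*Step 1: the part outside $T$.* Let $z=e-\Pi e$ and $\zeta=R^{-2}$. By Cauchy–Schwarz, $\sum_b|\widehat z(b)|\le B:=\sqrt{\delta s/R^5}$. So $z/B$ is a convex combination of signed characters. Sample
$$M=\lceil2B^2\zeta^{-2}\ln(4N)\rceil=O(1+k\delta s/R)$$
of them, and let $z'$ be $B$ times their average. By Hoeffding's inequality and a union bound, some outcome has $|z'-z|\le\zeta$ everywhere.

Fix such an outcome. Let $\tilde z$ equal $z'$ where $|z'|>2\zeta$, and $0$ elsewhere. Then $w=\tilde z-z$ satisfies $|w|\le\min\{3\zeta,|z|\}$ pointwise, and hence $|w|_2^2\le a$. There are at most $(2N)^M$ possibilities for $\tilde z$.

*Step 2: noisy copies of $e$.* Let $\rho=s/(RN)$. For $i=1,\dots,11$, obtain $\xi_i$ from $e$ by keeping each value with probability $\rho$ and replacing it by $0$ otherwise, all independently. Put
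$$U_i=\tilde z+\rho^{-1}\Pi\xi_i=e+w+Z_i .$$
The vectors $Z_i$ are independent with mean zero. Their covariance matrix is $\Sigma=\frac{1-\rho}{\rho}\,\Pi\,\mathrm{diag}(e^2)\,\Pi$. Thus $\Sigma\preceq\rho^{-1}\Pi$ and $\mathrm{tr}\,\Sigma\le\rho^{-1}a|T|/N\le Ra$.

For $I\subseteq\{1,\dots,11\}$ with $|I|=j\ge1$, let $Z_I$ be the pointwise product of the $Z_i$ with $i\in I$. For any fixed function $D$,
$$\mathbb E\,|\Pi(DZ_I)|_2^2=D^{\mathsf T}K_jD,\qquad K_j:=\Pi\circ\Sigma^{\circ j}\preceq\rho^{-j}\,\Pi^{\circ(j+1)} .$$
The eigenvalues of $\Pi^{\circ(j+1)}$ are $N^{-j}r^T_{j+1}(b)$ for $b\in\mathbb F_2^k$. Always $r^T_{j+1}\le s^j$, and for $j\ge3$ we have $r^T_{j+1}\le s^{j-3}\mathrm{En}(T)$. Therefore
$$\|K_j\|_{\rm op}\le R^j\quad(j\ge1),\qquad\|K_j\|_{\rm op}\le R^{j-12}\quad(j\ge3).\tag{3}$$

*Step 3: removing the noise.* By Hermite interpolation, there is a polynomial $\phi$ of degree at most $11$ with
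$$\phi(c)=c,\qquad\phi'(c)=\phi''(c)=\phi'''(c)=0\qquad\text{for }c\in\{0,\pm1\}.$$
Let $\Phi$ be the symmetric multi-affine polynomial in $11$ variables with $\Phi(t,\dots,t)=\phi(t)$. Expanding pointwise,
$$V:=\Pi\,\Phi(U_1,\dots,U_{11})=\sum_I\frac{(11-|I|)!}{11!}\;\Pi\big(\phi^{(|I|)}(e+w)\,Z_I\big).$$
We bound the terms according to $j=|I|$.

- For $j=0$, we have $|\phi(e+w)-e|=O(\zeta|w|)$ pointwise. So this term differs from $\Pi e$ by $O(\zeta^2a)$ in squared norm.
- For $j=1,2$, we have $|\phi^{(j)}(e+w)|=O(\zeta|w|)$. By (3), the expected squared norm is $O(R^2\zeta^2a)=O(a/R^2)$.
- For $3\le j\le11$, write $\phi^{(j)}(e+w)=\phi^{(j)}(0)+D$. Then $|D|=O(|e+w|)$, so $|D|_2^2=O(a)$, and $D$ contributes $O(R^{j-12}a)$ by (3). The constant $\phi^{(j)}(0)$ vanishes for $j=3$. For $j\ge4$ it contributes a constant multiple of
$$\mathbf 1^{\mathsf T}K_j\mathbf 1=\mathrm{tr}(\Sigma K_{j-1})\le Ra\cdot R^{j-13}\le a/R .$$

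There are $2^{11}$ terms, so $\mathbb E|V-\Pi e|_2^2\le C_1a/R$ for an absolute constant $C_1$.

*Step 4: the description.* In expectation, the $\xi_i$ have at most $11\rho a=11\delta s/R$ nonzero entries in total. By Markov's inequality, some outcome has at most $33\delta s/R$ nonzero entries and also satisfies $|V-\Pi e|_2^2\le3C_1a/R$. Describe $e$ by $\tilde z$ and these $\xi_i$. There are at most $(2N)^M(22N+1)^{33\delta s/R}$ descriptions, in agreement with (2).

The description determines $\tilde z+V=e+w+(V-\Pi e)$. If $C_0$ is large, then $|w|<1/4$. So rounding to the nearest integer gives $e$ except at $48C_1a/R\le a/4$ points at most. □

We apply the lemma through the following decomposition. Given $R$ and a set $T$ with $|T|\le s$, let $L=R^{12}$ and
$$T^+=\{b\in T:r_3^T(b)\ge s^2/L\},\qquad T^-=T\setminus T^+.\tag{4}$$
Then $\mathrm{En}(T^-)\le\sum_{b\in T^-}r_3^T(b)\le s^3/L$, so Lemma 3.6 applies to $T^-$.

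### 3.4 PROOF OF LEMMA 3.1

Set
$$R=\lceil\log s\rceil^4,\quad L=R^{12},\quad P=R^{18},\quad k=\lceil\log(Ps)\rceil,\quad N=2^k.$$
For large $s$ we have $k<d$ and $R\ge\max\{C_0,900\}$. Write $\mathbb F_2^d=\mathbb F_2^k\times\mathbb F_2^{d-k}$. Let $g_0(y)=f_0(y,0)$, and let $g_i(y)=f_0(y,e_i)$ for the standard basis vectors $e_1,\dots,e_{d-k}$.

**A thin family.** Let $g$ be an $s$-sparse Boolean function on $\mathbb F_2^k$, and split its Fourier support $T$ as in (4). A *predictor* is a function
$$p(b)=N^{-1}\sum_{x\in X}c_x^3\,\chi_b(x),$$
where $X\subseteq\mathbb F_2^k$ has at most $32L^2P$ elements and the $c_x$ are integers with $|c_x|\le s$. There are $2^{(\log s)^{O(1)}}$ predictors.

Let $\mathcal C_p(g)$ consist of the Boolean $g'$ that satisfy $\widehat{g'}(b)=\mathrm{sgn}(p(b))\,\widehat g(b)$ for all but at most $450s/R^6$ frequencies $b\notin T^-$. Two members differ in at most $900s/R^6\le s/R^5$ coefficients outside $T^-$. By Lemma 3.6, the union $\mathcal C(g)=\bigcup_p\mathcal C_p(g)$ is $(u_1,m_1)$-thin, where
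$$u_1=(\log s)^{O(1)},\qquad m_1=C_0k^2s/R=O(s/\log^2s).$$
Both parameters depend only on $s$.

> **Algorithm 2: ListCandidates**
>
> 1. Run $\mathsf{Recover}_s$ on $g_0$, obtaining $g$. Output the empty list unless $g$ is Boolean and $s$-sparse.
> 2. For $i=1,\dots,d-k$, query $g_i$ at $\lceil4m_1\rceil$ independent uniform points. Let $\mathcal L_i$ be the set of members of $\mathcal C(g)$ consistent with the answers. Output the empty list if some $|\mathcal L_i|$ exceeds $100d(k+2)2^{u_1}$.
> 3. For each tuple $(g_i')\in\prod_i\mathcal L_i$, form $F=\sum_b\widehat g(b)\chi_{(b,\kappa(b))}$. Here $\kappa(b)_i=0$ if $\widehat{g_i'}(b)=\widehat g(b)$, and $\kappa(b)_i=1$ otherwise.
> 4. For each such $F$, run $\mathsf{Recover}_{\lceil150s/P\rceil}$ on $f_0-F$, using one common query set. Add $F$ to the result, and list the sum if it is Boolean and $s$-sparse.

**Cost.** The queries are non-adaptive. Step 1 makes $O(s\log P)=O(s\log\log s)$ of them, and Steps 2 and 4 make $O(s/\log s)$. The list has at most $(100d(k+2)2^{u_1})^d=2^{(\log s)^{O(1)}}$ members.

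**Correctness.** Let $f$ be $s$-sparse with Fourier support $S$. Let $\pi_0$ consist of the first $k$ coordinates of $\pi$. Call $b$ *crowded* if at least two elements of $S$ map to $b$ under $\pi_0$. By Markov's inequality, each of the following holds with probability at least $0.99$.

- (a) At most $100s/P$ elements of $S$ map to crowded frequencies. In particular, at most $50s/P$ frequencies are crowded.
- (b) At most $100s^3/P$ quadruples in $S^4$ have a nonzero sum that lies in $\ker\pi_0$.

**Lemma 3.7.** *If (a) and (b) hold, then $g_i\in\mathcal C(g_0)$ for every $i\ge1$.*

*Proof.* Let $T$ be the Fourier support of $g_0$. For $b\in T$, choose $\alpha_b\in S$ with $\pi_0\alpha_b=b$, and put $\sigma(b)=\chi_{\alpha_b}(A(0,e_i))$. Suppose $b$ is not crowded. By (1), $\widehat{g_i}(b)=\sigma(b)\widehat{g_0}(b)$ if $b\in T$, and $\widehat{g_i}(b)=\widehat{g_0}(b)=0$ otherwise. It therefore suffices to find a predictor whose sign equals $\sigma$ on all but $400s/R^6$ elements of $T^+$.

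Put $c_x=\sum_{b\in T}\sigma(b)\chi_b(x)$, so that $\sum_xc_x^2\le Ns$. Define
$$\psi(b)=\sum_{\substack{b_1,b_2,b_3\in T\\b_1+b_2+b_3=b}}\sigma(b_1)\sigma(b_2)\sigma(b_3)=N^{-1}\sum_xc_x^3\,\chi_b(x).$$
Obtain $p$ by keeping only the terms with $|c_x|>s/(4L)$. There are at most $16L^2N/s\le32L^2P$ of them, so $p$ is a predictor. Moreover $|p-\psi|\le s^2/(4L)$ everywhere.

If a zero-sum quadruple in $T^4$ has $\sigma$-product $-1$, its representatives $\alpha_b$ have a nonzero sum in $\ker\pi_0$. Hence (b) gives
$$\sum_{b\in T}\big(r_3^T(b)-\sigma(b)\psi(b)\big)\le200s^3/P .$$
All terms are nonnegative. Each $b\in T^+$ with $\sigma(b)p(b)\le0$ contributes at least $3s^2/(4L)$. So there are at most $400sL/P=400s/R^6$ such $b$. □

Step 1 returns $g=g_0$ with probability at least $0.99$. Given this, Lemma 2.3 with $q=\eta=0$ and Markov's inequality show that Step 2 aborts with probability at most $0.01$.

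Suppose that neither step fails and that (a) and (b) hold. By Lemma 3.7, Step 3 considers the true tuple $(g_i)$. For this tuple, $(b,\kappa(b))=\pi\alpha$ whenever $\alpha\in S$ and $b=\pi_0\alpha$ is not crowded. All these terms cancel in $f_0-F$, so $\mathrm{sp}(f_0-F)\le100s/P+50s/P$. This $F$ is independent of the random choices of Step 4, which therefore lists $f_0$ with probability at least $0.99$. The five failure probabilities sum to at most $0.05$. □

### 3.5 PROOF OF LEMMA 3.2

Split the Fourier support $T$ of $h$ as in (4). By Lemma 3.6, the functions $h^\sigma\in\mathrm{Orb}(h)$ with a given restriction $\sigma|_{T^+}$ form a $(C_0d^2,C_0d^2s/R)$-thin family. It remains to show that the number of these restrictions is at most $2^{2L\log(2s)}$. This is an instance of the principle that popular sums span few dimensions (Shkredov & Yekhanin, 2011), and we give a direct proof.

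View $G(h)$ as a vector space over $\mathbb F_2$. Let $\iota(b)$ be the element of its dual space given by evaluation at $b$. The map $\iota$ is injective, because $G(h)$ contains $b\mapsto\chi_b(y)$ for every $y$. By the definition of $G(h)$, it sends zero-sum quadruples to zero-sum quadruples. The number of restrictions is $2^j$, where $j=\dim\mathrm{span}\,\iota(T^+)$.

Choose linearly independent $\beta_1,\dots,\beta_j\in\iota(T^+)$, and let $X=\iota(T)$. At least $js^2/L$ triples $(x,x',x'')\in X^3$ have their sum in $\{\beta_1,\dots,\beta_j\}$. Some value of $x''$ occurs in at least $js/L$ of them. So the set $X\cup(X+x'')$, of size at most $2s$, contains at least $js/L$ ordered pairs that differ by some $\beta_i$. Extend the $\beta_i$ to a basis and apply the edge-isoperimetric inequality. This gives $js/L\le2s\log(2s)$, as required. □

### 3.6 PROOF OF LEMMA 3.3

**The event for $A$.** For $b\in\mathbb F_2^d$, let $\alpha_b$ maximize $|\widehat f|$ on $\pi^{-1}(b)$. Put $a_b=\widehat f(\alpha_b)$, and let $\omega_b$ be the sum of the other squared coefficients in that fibre. For an empty fibre, set all three to zero. Since
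$$\omega_b^2\le\sum_{\alpha\ne\beta\in\pi^{-1}(b)}\widehat f(\alpha)^2\widehat f(\beta)^2,$$
we have $\mathbb E_A\sum_b\omega_b^2\le2^{-d}$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.99$,
$$\sum_{b\in T}\omega_b\le10\sqrt{s2^{-d}}\le\delta^2/100\qquad\text{for every }T\text{ with }|T|\le s.\tag{5}$$

Fix such an $A$. Suppose that some $s$-sparse Boolean $h$, with Fourier support $T$, has $\mathrm{dist}(f_v,\mathrm{Orb}(h))\le\delta$ for more than two thirds of all $v$. We derive a contradiction by constructing an $s$-sparse Boolean function within distance $\delta^*$ of $f$.

**The true signs are close to $G(h)$.** For $b\in T$, let $\lambda_v(b)=\chi_{\alpha_b}(v)$. Then $\lambda_{v+v'}=\lambda_v\lambda_{v'}$. Let
$$\theta_v=\Big(\sum_{b\in T}\big(\widehat{f_v}(b)-a_b\lambda_v(b)\big)^2\Big)^{1/2}.$$
By (1) and (5), $\mathbb E_v\theta_v^2\le\delta^2/100$. Call $v$ *good* if $\theta_v\le\delta$ and $\mathrm{dist}(f_v,h^{\sigma_v})\le\delta$ for some $\sigma_v\in G(h)$. More than half of all $v$ are good.

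Fix a good $v_0$, and put $\tau_v=\sigma_{v_0}\lambda_{v+v_0}$. By Cauchy–Schwarz, $\langle f_v,h^{\tau_v}\rangle$ is within $\theta_v$ of $\sum_{b\in T}a_b\widehat h(b)\lambda_v(b)\tau_v(b)$. This sum does not depend on $v$, and taking $v=v_0$ shows that it is at least $1-3\delta$. Hence
$$\|f_v-h^{\tau_v}\|^2\le6\delta+2\theta_v\qquad\text{for all }v.\tag{6}$$
For good $v$, it follows that $4\,\mathrm{wt}(\tau_v\sigma_v)\le2(8\delta+4\delta)$, that is, $\mathrm{wt}(\tau_v\sigma_v)\le6\delta$.

Every $v$ is a sum $v'+v''$ of two good vectors, and then $\lambda_v=\tau_{v'}\tau_{v''}$. So for *every* $v$ there is an element $\nu_v=\sigma_{v'}\sigma_{v''}\in G(h)$ with $\mathrm{wt}(\lambda_v\nu_v)\le12\delta$.

**Making the correction linear.** Let $G_0$ be the subgroup of $G(h)$ generated by the elements of weight at most $36\delta$, and let $j$ be its dimension. Choosing a basis among these generators shows that every element of $G_0$ has weight at most $36\delta j$. We bound $j$ in two cases.

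- If $36\delta s<1$, then $j=0$. Indeed, for $\sigma\in G(h)\setminus\{1\}$ the function $h-h^\sigma$ is nonzero and $s$-sparse, so $\mathrm{wt}(\sigma)=\mathrm{dist}(h,h^\sigma)\ge1/s$.
- Otherwise, apply Lemma 3.2 with $R=72C_0d^2\delta s\ge C_0$ to the subfamily $\{h^\sigma:\sigma\in G_0\}$. This gives $j\le u(R)+36\delta j/(72\delta)$, so $j\le2u(R)$.

For all $v,v'$, the product $\nu_v\nu_{v'}\nu_{v+v'}$ has weight at most $36\delta$, so it lies in $G_0$. Thus $v\mapsto\nu_vG_0$ is a homomorphism. Let $\mu:\mathbb F_2^n\to G(h)$ be the homomorphism that agrees with $\nu$ on the standard basis. Then $\mu_v\in\nu_vG_0$, and so
$$\mathrm{wt}(\lambda_v\mu_v)\le12\delta+36\delta j\qquad\text{for all }v.\tag{7}$$

**The nearby sparse function.** Let $H_v=h^{\sigma_{v_0}\mu_{v+v_0}}\in\mathrm{Orb}(h)$. By (6) and (7),
$$4\,\mathbb E_v\,\mathrm{dist}(f_v,H_v)\le2\cdot7\delta+2\cdot4(12\delta+36\delta j).$$
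So some $y\in\mathbb F_2^d$ satisfies
$$\Pr_v[f(v+Ay)\ne H_v(y)]\le28\delta+72\delta j\le\delta^*.$$
The function $v\mapsto H_v(y)$ is Boolean. It is also a linear combination of the at most $s$ characters $v\mapsto\mu_v(b)$, $b\in T$. Its translate by $Ay$ gives the contradiction. □

## 4 IMPROVED LOWER BOUND

Haviv & Regev (2015) used indicators of random affine subspaces to prove lower bounds for learning and for non-adaptive one-sided Booleanity testing. We combine such an indicator with an addressing function built from a small-bias set (Naor & Naor, 1993). The sparsity of the result records whether their spectra meet.

Let $s$ be large, and put $k=\lfloor\log s\rfloor-6$, $r=\lfloor k/2\rfloor$ and $m=4k$. Fix a set $\Gamma=\{\gamma_a:a\in\mathbb F_2^r\}$ of $2^r$ distinct nonzero vectors in $\mathbb F_2^m$ such that
$$|\mathbb E_a\,\chi_{\gamma_a}(x)|\le2^{-r/3}\qquad\text{for all }x\ne0.\tag{8}$$
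Such a set exists: by Hoeffding's inequality, independent uniform vectors fail with probability at most $2^{m+1}\exp(-2^{r/3}/2)+2^{2r-m}<1$.

**Definition 4.1.** For $\beta_1,\dots,\beta_k\in\mathbb F_2^m$ and $c_1,\dots,c_k\in\mathbb F_2$, let $W=\mathrm{span}\{\beta_i\}$ and $H=\{x:\langle\beta_i,x\rangle=c_i\text{ for all }i\}$. On $\mathbb F_2\times\mathbb F_2^r\times\mathbb F_2^m$, define
$$g_H(z,a,x)=\begin{cases}\chi_{\gamma_a}(x)&\text{if }z=0,\\1-2\cdot\mathbf 1_H(x)&\text{if }z=1.\end{cases}$$
Under $\mathcal D_{\rm no}$, all the $\beta_i$ and $c_i$ are independent and uniform. The distribution $\mathcal D_{\rm yes}$ is the same, except that $\beta_k$ is uniform in $\Gamma$.

**Lemma 4.2.** *Let the $\beta_i$ be linearly independent, and put $s_0=2^{2r+1}+2^{k+1}$. If $W\cap\Gamma=\emptyset$, then $\mathrm{sp}(g_H)=s_0$. Otherwise $\mathrm{sp}(g_H)\le s_0-2$.*

*Proof.* The Fourier support of $1-2\cdot\mathbf 1_H$ is exactly $W$. Write $g_H=\sum_\beta Q_\beta(z,a)\chi_\beta(x)$, so that $\mathrm{sp}(g_H)=\sum_\beta\mathrm{sp}(Q_\beta)$. For $\beta\in\Gamma\setminus W$, the function $Q_\beta$ is the indicator of a point and has sparsity $2^{r+1}$. For $\beta\in W\setminus\Gamma$, it is a nonzero multiple of $\mathbf 1_{z=1}$ and has sparsity $2$. For $\beta\in W\cap\Gamma$, its sparsity is at most $2^{r+1}$. All other $Q_\beta$ vanish. □

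The next lemma lets us move this small gap to any prescribed $s$.

**Lemma 4.3.** *For $t=1$, and for every positive $t\equiv4\pmod6$, there is a Boolean function $p_t$ on $O(\log 2t)$ variables with sparsity exactly $t$.*

*Proof.* For Boolean $p,p'$ on disjoint variables, and new bits $z,z'$, let $\mathrm{Sel}(p,p')$ equal $p$ when $z=0$ and $(-1)^{z'}p'$ when $z=1$. Its sparsity is $2(\mathrm{sp}(p)+\mathrm{sp}(p'))$.

Take $p_1=1$ and $p_4=\mathrm{Sel}(p_1,p_1)$. For larger $t$, the number $t/2$ is $5$ or $2$ modulo $6$. Take $p_t=\mathrm{Sel}(p_1,p_{t/2-1})$ in the first case and $p_t=\mathrm{Sel}(p_4,p_{t/2-4})$ in the second. □

**Lemma 4.4.** *Let $j=\lfloor r/6\rfloor$. For any algorithm that makes $q\le j2^k/12$ adaptive membership queries to $H$, the acceptance probabilities under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $3\cdot2^{-j}$.*

*Proof.* We may assume that the algorithm is deterministic. Let $H'$ be defined by the first $k-1$ equations. Under both distributions, $H'$ has the same law and is independent of $(\beta_k,c_k)$. Call a query a *discovery* if it lies in $H'$ but outside the affine span of the earlier discoveries. Any other query lies in $H'$ exactly when it lies in that span.

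*Discoveries are rare.* Fix $(\beta_k,c_k)$ and times $t_1<\dots<t_j$. If the first $j$ discoveries occur at these times, then by induction all queries and answers up to time $t_j$ are determined. So this event requires $j$ fixed, affinely independent points to lie in $H'$, which has probability $2^{-(k-1)j}$. Under either distribution, the probability of at least $j$ discoveries is therefore at most
$$\binom qj2^{-(k-1)j}\le\Big(\frac{eq}{j2^{k-1}}\Big)^j\le2^{-j}.$$

*Few discoveries reveal little.* Now fix $H'$, and make the algorithm halt and reject at its $j$-th discovery. Every answer is determined by the values of $\langle\beta_k,x\rangle+c_k$ at the discoveries $x$ made so far. The modified algorithm is thus a parity decision tree in $(\beta_k,c_k)$ with at most $2^j$ leaves.

The indicator of each leaf has Fourier $\ell_1$-norm at most $1$. By (8), every nontrivial character of $(\beta_k,c_k)$ has mean at most $2^{-r/3}$ in absolute value under $\mathcal D_{\rm yes}$, and mean $0$ under $\mathcal D_{\rm no}$. So the acceptance probabilities of the modified algorithm differ by at most $2^{j-r/3}\le2^{-j}$. Adding the two probabilities of halting early proves the lemma. □

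### 4.1 PROOF OF THEOREM 1.2

We have $8s_0\le2^{k+5}\le s/2$. So there is a positive $t\equiv4\pmod6$ with $s<8s_0+2t\le s+12$. Using disjoint sets of variables, define
$$f_H=\mathrm{Sel}(g_H\cdot p_4,\;p_t),\qquad\text{so that}\qquad\mathrm{sp}(f_H)=8\,\mathrm{sp}(g_H)+2t .$$
This function has $O(\log s)$ variables, and we add dummy variables to reach $n$. Each query to $f_H$ can be answered with at most one membership query to $H$.

Under both distributions, the $\beta_i$ are linearly independent except with probability $2^{k-m}$. Under $\mathcal D_{\rm no}$, also $W\cap\Gamma=\emptyset$ except with probability $2^{k+r-m}$. By Lemma 4.2, the following hold with probability $1-o(1)$.

- Under $\mathcal D_{\rm yes}$, we have $\mathrm{sp}(f_H)\le s+12-16<s$.
- Under $\mathcal D_{\rm no}$, we have $s<\mathrm{sp}(f_H)\le s+12$. The difference between $f_H$ and any $s$-sparse function is then nonzero and $(2s+12)$-sparse. By the uncertainty principle, their distance is at least $1/(2s+12)\ge1/(3s)\ge\epsilon$.

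A tester therefore distinguishes the two distributions with advantage $1/3-o(1)$. By Lemma 4.4, it makes more than $j2^k/12=\Omega(s\log s)$ queries.

It remains to prove the bound $\Omega(1/\epsilon)$, for which we may assume $\epsilon\le1/(6s)$. Choose $\ell$ with $\epsilon\le2^{-\ell}<2\epsilon$. Let $f$ equal $-1$ exactly when the first $\ell$ coordinates match a uniformly random string. Its distance from the constant $1$ is at least $\epsilon$. By the uncertainty principle, its distance from every other $s$-sparse Boolean function is at least $1/(2s)-2\epsilon\ge\epsilon$. An algorithm with $q$ queries distinguishes $f$ from the constant $1$ with advantage at most $q2^{-\ell}$, so $q=\Omega(1/\epsilon)$. □

**Remark 4.5.** We do not use the $\Omega(s)$ bound stated by Ghosh, Maitra & Roy (2026) for $\epsilon=1/4$. In the version available to us, the proof of their Lemma 4.2 bounds the number of distinct vectors $L^{\mathsf T}\varphi(y)$ by $\mathrm{rank}(L)$. This step fails when $\varphi$ enumerates the standard basis and $L$ is a low-rank matrix with distinct rows. We therefore make no claim of optimality at constant $\epsilon$.

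## A ANALYSIS OF RECOVER (PROOF OF LEMMA 2.1)

Let $N=2^k$. The algorithm keeps an estimate of $g$, initially zero. The *residual* is $g$ minus the estimate, and its values can be computed from those of $g$. There are rounds $i=0,\dots,\lfloor\log_8t\rfloor$.

In round $i$, let $B_i=2^j$ be the least power of two that is at least $\min\{N,1600\,t2^{-i}\}$. Choose a uniformly random basis $v_1,\dots,v_k$, and put $V=\mathrm{span}\{v_1,\dots,v_j\}$. Query $g$ on $V$ and on $V+v_\ell$ for every $\ell>j$. These queries are non-adaptive, and their total number is
$$\sum_iB_i\big(1+\log(N/B_i)\big)=O\Big(\sum_it2^{-i}\big(i+\log(2N/t)\big)\Big)=O\big(t\log(2N/t)\big).$$

Place each frequency $\alpha$ in the bucket $(\langle\alpha,v_1\rangle,\dots,\langle\alpha,v_j\rangle)$. By (1), the answers give the sum of the residual's coefficients in each bucket. They also give the same sums twisted by $\chi_\alpha(v_\ell)$, for each $\ell>j$.

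For each bucket with a nonzero sum $c$, add $c\chi_\alpha$ to the estimate. Here $\alpha$ is the frequency in that bucket for which $\langle\alpha,v_\ell\rangle=0$ exactly when the $\ell$-th twisted sum equals $c$. A term that is alone in its bucket is thereby removed from the residual. A bucket with $q\ge2$ terms is left with at most $q+1\le3q/2$.

Suppose that the residual has sparsity at most $t_i=t8^{-i}$ before round $i$. If $B_i=N$, it becomes zero. Otherwise, two distinct frequencies share a bucket with probability at most $1/B_i$, so the expected new sparsity is at most $3t_i^2/(2B_i)$. By Markov's inequality, the new sparsity exceeds $t_i/8$ with probability at most $12\cdot4^{-i}/1600$. These probabilities sum to at most $0.01$. If no round fails, the final residual has sparsity less than $1$, so the estimate equals $g$. □
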